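# Item-Independent Regret for Dynamic Assortment Planning Under Nested Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic assortment planning when customers choose according to an unknown nested logit model with $M$ nests and $N$ products per nest. Over $T$ periods, the best published regret bound is $\tilde O(\sqrt{MNT})$ and the best published lower bound is $\Omega(\sqrt{MT})$. The factor $\sqrt N$ has been conjectured to be necessary. We show that it can be removed whenever the dissimilarity parameters are bounded away from zero. If they are at least $\gamma$, our policy has regret $O(\sqrt{MT/\gamma}\,\log^3T)$, for any number of products and any utilities. The policy does not know $\gamma$, and it is implemented by linear programming. A lower bound shows that the dependence on $M$, $T$ and $\gamma$ is optimal up to logarithmic factors. We also obtain item-independent $\tilde O(\sqrt T)$ regret for nested logit trees of any fixed depth.

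**Keywords:** dynamic assortment optimization, nested logit model, structured bandits, regret analysis.

## 1 Introduction

An online retailer must decide which products to display before it knows how customers choose among them. Dynamic assortment planning treats this as a bandit problem. In each period the seller offers a set of products and observes one choice. Performance is measured by *regret*, the revenue lost relative to the best assortment. Catalogs are often larger than the number of customers in a season, so the dependence of regret on the number of products is a central concern.

Under the multinomial logit (MNL) model without capacity constraints, there is no such dependence: the optimal regret is $\Theta(\sqrt T)$ [7]. The MNL model, however, forces all products to substitute for one another proportionally. The *nested logit* model is the standard remedy. It groups similar products into nests and gives nest $i$ a dissimilarity parameter $\gamma_i\in(0,1]$.

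For this model, Chen, Shi, Wang and Zhou [5] proved an $\tilde O(\sqrt{MNT})$ upper bound and an $\Omega(\sqrt{MT})$ lower bound. They left the dependence on $N$ open and suspected that the lower bound misses a factor $\sqrt N$. Their discretization of revenues removes $N$, but balancing its error against their regret bound gives order $T^{2/3}$. Can a policy for nested logit have $\sqrt T$ regret and be independent of the number of products?

We prove that it can. Nest $i$ behaves statistically as if it had at most about $1/\gamma_i$ products, however many it contains. Our policy has two further advantages.

1. It needs only the nests, the revenues and the horizon, and it adapts to each unknown $\gamma_i$.
2. It requires no bound on utilities or on the no-purchase probability. In contrast, [5] assumes bounded preference weights.

### 1.1 Our results and techniques

**Theorem 1 (informal).** *One policy has regret $\tilde O\big(\sqrt{T\sum_i\min\{N,1/\gamma_i\}}\big)$ on every nested logit instance, where $\tilde O$ hides only powers of $\log T$. This rate is optimal up to logarithmic factors for long horizons. For trees of fixed depth with dissimilarity parameters bounded away from zero, regret $\tilde O(\mathrm{poly}(M)\sqrt T)$ is attainable.*

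An optimal assortment offers, in each nest, all products above a revenue threshold. Under MNL, revenue is unimodal in the threshold. Under nested logit it can be flat across many thresholds, with a small hidden peak at any one of them (Section 7). We therefore need to share information across thresholds, and we do so in two ways.

First, a purchase from a large set is informative about the relative weights in its subsets. We chain such observations along sets whose sample sizes double. The cumulative error is then governed by the number of times the total weight of a nest doubles as its threshold falls. Only $O(\gamma_i^{-1}\log T)$ doublings matter.

Second, between two doublings, the log-odds of choosing the nest are affine in the logarithm of its total weight. Both the affine function and its argument are unknown. But an affine function changes sign at most once, so testing the data on every *interval* of thresholds controls its absolute error. A two-dimensional potential argument turns this into a regret bound.

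Section 2 reviews related work and Section 3 specifies the model. Section 4 gives its structural properties. Section 5 presents the policy and its analysis, Section 6 treats trees, and Section 7 proves the lower bound. Section 8 concludes. All technical lemmas are proved in the supplementary material.

## 2 Related work

Our results draw on two lines of work.

### 2.1 Dynamic assortment planning

For capacitated MNL, the optimal regret is $\tilde\Theta(\sqrt{NT})$ [1, 6]. For uncapacitated MNL, Chen, Wang and Zhou [7] obtain $\Theta(\sqrt T)$ by searching over revenue level sets for a fixed point, without estimating individual utilities. Learning under Markov chain choice is studied in [14].

For nested logit, the optimality of level sets is due to Davis, Gallego and Topaloglu [8], and its extension to trees to Li, Rusmevichientong and Topaloglu [13]. The closest work to ours is [5]. We use three of its ingredients: revenue discretization, optimism over level sets, and estimation of a nest's odds against the no-purchase option, an idea that goes back to [1]. Their policy estimates every level set separately, which is the source of the factor $\sqrt N$.

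| Model | Upper bound | Lower bound |
|---|---|---|
| MNL [7] | $O(\sqrt T)$ | $\Omega(\sqrt T)$ |
| Nested logit [5] | $\tilde O(\sqrt{MNT})$ | $\Omega(\sqrt{MT})$ |
| Nested logit, $\gamma_i\ge\gamma$ | $\tilde O(\sqrt{MT/\gamma})$ (Theorem 2) | $\tilde\Omega(\sqrt{MT/\gamma})$ (Theorem 4) |
| Fixed depth, fixed $\gamma$ | $\tilde O(\mathrm{poly}(M)\sqrt T)$ (Theorem 3) | $\Omega(\sqrt T)$ [7] |

*Table 1. Regret without capacity constraints. The third lower bound is for small $\gamma$ and sufficiently large $N$ and $T$.*

### 2.2 Structured bandits

Our chaining argument resembles product-limit estimation and the interval splitting used for censored auctions in [10]. The log-linear relation between nested logit shares is familiar from Berry [3]. Our potential argument is an $\ell_1$ eluder bound in the sense of [15, 16], for which we give a direct proof. For trees we use barycentric spanners [2] and the sample-and-infer argument of [11]. The lower bound adapts the equal-revenue construction of Kleinberg and Leighton [12].

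## 3 Model specification

There are $M$ known nests. Nest $i$ contains $N_i\le N$ products, with known revenues $r_{ij}$ and unknown weights $v_{ij}>0$. Its parameter $\gamma_i\in(0,1]$ is also unknown. An assortment $S=(S_1,\dots,S_M)$ consists of an arbitrary subset of each nest. Define
$$V_i(S_i)=\sum_{j\in S_i}v_{ij},\qquad u_i(S_i)=V_i(S_i)^{\gamma_i},\qquad R_i(S_i)=\frac{\sum_{j\in S_i}r_{ij}v_{ij}}{V_i(S_i)},$$
with all three equal to zero for an empty nest.

The customer buys nothing with probability $p_0=1/(1+\sum_iu_i)$ and chooses nest $i$ with probability $p_i=u_ip_0$. Within that nest she buys $j\in S_i$ with probability $v_{ij}/V_i$. The expected revenue is $R(S)=\sum_ip_iR_i(S_i)$.

In period $t$ the seller offers $S_t$ and observes the choice of a new customer. With $z^*=\max_SR(S)$, the regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(z^*-R(S_t)\big).$$
Our only assumption is a normalization.

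**(A1)** All revenues lie in $[0,1]$.

We take $T\ge\max\{M,2\}$ and put $\Lambda=20\ln T$. The notation $x\lesssim y$ means $x\le Cy$ for a universal constant $C$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

## 4 Level sets and their properties

A *level set* of a nest consists of its products with revenue at least some threshold. It may be empty. For a target revenue $z$, let $g_i(S_i,z)=u_i(S_i)(R_i(S_i)-z)$. Then
$$R(S)-z=p_0\Big(\sum_ig_i(S_i,z)-z\Big).\tag{1}$$
In particular, the optimal revenue solves the fixed-point equation
$$z^*=\sum_i\max_{S_i}g_i(S_i,z^*).\tag{2}$$

**Lemma 1 ([8, 13]).** *For every $z$, the function $g_i(\cdot,z)$ is maximized by a level set whose products all have revenue at least $z$. Consequently, some optimal assortment consists of level sets and contains only products with revenue at least $z^*$.*

**Rounding.** Given an integer $K$, round each revenue down to $\{0,1/K,\dots,(K-1)/K\}$. Within each nest, merge products with equal rounded revenue into a single product, whose weight is the sum of theirs. By Lemma 1, merging preserves the rounded optimum. Rounding lowers the revenue of any assortment by at most $1/K$. Working in the merged instance therefore costs at most $T/K$ additional regret.

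Fix a nest of the merged instance and drop its index. Order its products so that $r_1>r_2>\cdots$. *Level $k$* is the set of the first $k$ products, and level $0$ is empty. Write $V_k$, $u_k$ and $R_k$ for its parameters, and let $y_k=\ln u_k$. The sequence $(R_k)_{k\ge1}$ is nonincreasing, and
$$R_k=r_k+\sum_{a<k}(r_a-r_{a+1})\frac{V_a}{V_k}.\tag{3}$$
A *band* is a maximal set of nonempty levels with the same value of $\lfloor\log_2V_k\rfloor$. Bands appear only in the analysis.

The *effective size* of nest $i$ is
$$\kappa_i=\min\Big\{N_i,\ \frac1{\gamma_i},\ 1+\ln\frac{\sum_jv_{ij}}{\min_jv_{ij}}\Big\}\ \ge1.$$
After merging, the effective size is at most $\min\{\kappa_i,K\}$.

**Lemma 2.** *In a nest of effective size $\kappa$:*

*(i) at most $O(\kappa\Lambda)$ bands contain a level with $1/T\le u_k\le T$;*

*(ii)* $\displaystyle\sum_{j:\,u_{j-1}<T}\frac{v_j}{V_j}\ln\big(1+T\min\{1,u_j\}\big)\lesssim\kappa\Lambda^2.$

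## 5 Pooled confidence sets and regret analysis

The policy offers only level sets. Let $k_t$ be the level offered in a given nest in period $t$. For each nest we keep the following counts over the periods before $t$.

- $n_b$ counts periods in which the offered level was at least $b$ and one of the first $b$ products was bought.
- $n_{ab}$, for $1\le a<b$, counts those among them in which the product bought had index greater than $a$.
- $m_k^+$ counts purchases from the nest while level $k$ was offered.
- $m_k^0$ counts no-purchases while level $k$ was offered.

**Relative weights.** Let $\mathcal V_t$ be the set of positive nondecreasing vectors $\tilde V$ such that, for all $a<b$ and $s\le t$, the number $q=1-\tilde V_a/\tilde V_b$ satisfies
$$|n_{ab}(s)-q\,n_b(s)|\le\sqrt{\Lambda q\,n_b(s)}+\Lambda.\tag{4}$$

**Odds.** Call level $k$ *mature* if $\min\{m_k^+,m_k^0\}\ge100\Lambda$. For a mature level, put
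$$\hat y_k=\ln\frac{m_k^+}{m_k^0},\qquad w_k=\frac{m_k^+m_k^0}{m_k^++m_k^0}.$$
For other levels, put $\hat y_k=w_k=0$. Let $c_1$ be a sufficiently large universal constant. Define $\mathcal Y_t$ as the set of pairs $(\tilde y,\tilde\gamma)$ with $\tilde\gamma\in(0,1]$ that satisfy three conditions:

- **(Y1)** $(e^{\tilde y_k/\tilde\gamma})_k\in\mathcal V_t$.
- **(Y2)** $e^{\tilde y_k}\le(4m_k^++6\Lambda)/m_k^0$ whenever $m_k^0\ge100\Lambda$.
- **(Y3)** For every interval $I$ of nonempty levels,
$$\Big|\sum_{k\in I}w_k(\tilde y_k-\hat y_k)\Big|\le c_1\Big(\sqrt{\Lambda\textstyle\sum_{k\in I}w_k}+\Lambda|I|\Big).$$

Let $R_k(\tilde V)$ denote (3) evaluated at $\tilde V$. The optimistic parameters are
$$\bar R_k=\min_{1\le k'\le k}\ \sup_{\tilde V\in\mathcal V_t}R_{k'}(\tilde V),\qquad\bar u_k=\min\Big\{T,\ \sup_{\mathcal Y_t}e^{\tilde y_k}\Big\},\tag{5}$$
with $\bar u_0=\bar R_0=0$.

> **Algorithm 1.** *Input:* nests, revenues, horizon $T$, grid size $K$.
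>
> Round and merge the products. Then, for $t=1,\dots,T$:
> 1. Compute (5) for every nest and level. If a confidence set is empty, offer any level sets in this period and skip steps 2 and 3.
> 2. Find the unique $\bar z_t\in[0,1]$ with $\bar z_t=\sum_i\max_{k\ge0}\bar u_{ik}(\bar R_{ik}-\bar z_t)$.
> 3. In each nest, offer the smallest level attaining the maximum.

Condition (4) confines $q$ to an interval. It is therefore linear in $\tilde V$, and (Y1) is jointly linear in $(\tilde y,\tilde\gamma)$. Each supremum in (5) is thus obtained from a linear program with $O(K^2)$ constraints, normalizing $\tilde V_{k'}=1$ in the first case. Step 2 solves a monotone piecewise-linear equation.

**Theorem 2.** *For every instance and every $1\le K\le\lceil\sqrt{T/M}\rceil$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\lesssim\frac TK+\Big(\sqrt{T\textstyle\sum_i\min\{\kappa_i,K\}}+MK\Big)\ln^3T.$$
*In particular, with $K=\lceil\sqrt{T/M}\rceil$,*
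$$\mathrm{Reg}(T)\lesssim\sqrt{T\textstyle\sum_i\kappa_i}\,\ln^3T\le\sqrt{T\textstyle\sum_i\gamma_i^{-1}}\,\ln^3T.$$

The third term in the definition of $\kappa_i$ has a further consequence. If weights within a nest differ by at most a polynomial factor in $NT$, the regret is $\sqrt{MT}\,\mathrm{polylog}(NT)$ however small the $\gamma_i$ are.

### 5.1 Proof outline

Fix a nest $i$ of the merged instance, with effective size $\kappa$. Let $p_{i,t}$ and $p_{0,t}$ be the choice probabilities in period $t$, and let $T_i=\sum_tp_{i,t}$. Sums over periods for this nest omit the periods in which it is empty.

**Lemma 3.** *There is an event $\mathcal E$ of probability $1-O(1/T)$ on which $V\in\mathcal V_t$ and $(y,\gamma)\in\mathcal Y_t$ for every nest and period.*

The next two lemmas control the error in relative weights. Put $\nu_j=n_j+\Lambda$ and
$$\omega_k(t)=\Lambda\sqrt{\sum_{j\le k}\frac{v_j}{V_k\,\nu_j(t)}}+\frac{\Lambda}{\nu_k(t)}.$$

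**Lemma 4.** *On $\mathcal E$, every $\tilde V\in\mathcal V_t$ satisfies $|\tilde V_a/\tilde V_k-V_a/V_k|\lesssim\omega_k(t)$ for all $a\le k$. Consequently, $0\le\bar R_k-R_k\lesssim\omega_k(t)$.*

**Lemma 5.** *On $\mathcal E$,*
$$W_i:=\sum_tp_{i,t}\,\omega_{k_t}(t)\lesssim\Lambda^2\big(\sqrt{\kappa T_i}+K\big).$$

The last lemma controls the error in the odds. Define
$$\xi_{i,t}=p_{0,t}\,\frac{(\bar u_{k_t}-u_{k_t})^+}{\max\{1,\bar u_{k_t}\}}.$$

**Lemma 6.** *On $\mathcal E$, $\ \sum_t\xi_{i,t}\lesssim\Lambda^2(\sqrt{\kappa T_i}+K)+\Lambda W_i$.*

The number of levels $K$ enters these bounds additively. This is what allows a grid as fine as $\sqrt{M/T}$.

*Proof of Theorem 2.* Work in the merged instance and on $\mathcal E$. By Lemma 3, $\bar R_{ik}\ge R_{ik}$ and $\bar u_{ik}\ge\min\{T,u_{ik}\}$.

We first show that $\bar z_t\ge z^*-1/T$. Consider the optimal assortment from Lemma 1. If all its nests have $u_i\le T$, then $\sum_i\max_k\bar u_{ik}(\bar R_{ik}-z^*)\ge z^*$, so $\bar z_t\ge z^*$. Otherwise, one of its levels has $\bar u=T$ and $\bar R\ge z^*$. This gives $1\ge\bar z_t\ge T(z^*-\bar z_t)$.

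Next, evaluate all parameters at the offered levels. Equation (1) and step 2 give
$$\bar z_t-R(S_t)=p_{0,t}\sum_i(\bar u_i-u_i)(\bar R_i-\bar z_t)+\sum_ip_{i,t}(\bar R_i-R_i).$$
The terms $\bar u_i(\bar R_i-\bar z_t)$ are nonnegative and sum to at most one. Hence every offered nest has $0\le\bar R_i-\bar z_t\le1/\max\{1,\bar u_i\}$, and the first term on the right is at most $\sum_i\xi_{i,t}$.

Lemmas 4–6 now yield
$$\sum_t\big(z^*-R(S_t)\big)\lesssim1+\Lambda^3\sum_i\Big(\sqrt{\min\{\kappa_i,K\}\,T_i}+K\Big).$$
Apply Cauchy–Schwarz with $\sum_iT_i\le T$. The complement of $\mathcal E$ adds $O(1)$ to the regret, and rounding adds $T/K$. ∎

## 6 Extension to multi-level nests

Now let the $M$ nests form a known rooted tree, with at most $D$ nests on any path. The children of the root are nests and the no-purchase option. The children of a nest are either all nests or all products; in the latter case it is a *bottom nest*.

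An offered product has attraction $v_j$, and the no-purchase option has attraction $1$. A nest $c$ has attraction $u_c=(\sum_{c'}u_{c'})^{\gamma_c}$, where the sum is over its children. The customer descends from the root, choosing each child with probability proportional to its attraction.

For a bottom nest $a$, let $\Gamma_a$ be the product of the parameters $\gamma_c$ on its path. Lemma 1 and the rounding step remain valid, with level sets taken in the bottom nests (Section A).

**Theorem 3.** *Given $0<\Gamma\le\min_a\Gamma_a$, Algorithm 2 below satisfies*
$$\mathrm{Reg}(T)\le(M+1)^{O(D)}\,\Gamma^{-1}\sqrt T\ln^3T.$$

The *statistics* of an assortment are the following probabilities: that of no purchase, that of passing through each nest, and, for each bottom nest $a$ and level $j$, the probability $F_{a,j}$ of buying one of the first $j$ products of $a$. For a large universal constant $c_2$, set
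$$L=(M+1)^{c_2D},\qquad d=\lceil c_2(M+1)^5\Lambda^4/\Gamma^2\rceil.$$

> **Algorithm 2.** Stop whenever $T$ periods have elapsed.
> 1. Round and merge with $K=\lceil\sqrt T\rceil$.
> 2. To *test* a level, offer it alone for $\lceil\Lambda\sqrt T\rceil$ periods. Call it heavy if every customer buys, and light otherwise. Declare level $0$ light and the last level heavy without testing. In each bottom nest, find by binary search a heavy level whose predecessor is light, and discard all higher levels. Let $\mathcal S_0$ be the set of all combinations of retained levels.
> 3. Starting with $\mathcal S=\mathcal S_0$, run a phase for each $\varepsilon=1/2,1/4,\dots$, with $\eta=\varepsilon/(2L)$.
>    - To *measure* an assortment, offer it $\lceil\Lambda/\eta^2\rceil$ times. A model is *consistent* if it matches every empirical statistic measured in this phase to within $\eta/2$.
>    - An assortment is *unresolved* if its revenue varies by more than $\varepsilon$ across consistent models. While $\mathcal S$ has unresolved members, draw $2d$ of them independently and uniformly, and measure them all.
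>    - Choose any consistent model. Remove from $\mathcal S$ the assortments whose revenue in that model is more than $2\varepsilon$ below the best in $\mathcal S$.

If no model is consistent, the policy acts arbitrarily. We make no claim of computational efficiency for Algorithm 2.

### 6.1 Proof outline

The key fact is that a few members of any family of assortments approximately determine the revenues of the whole family.

**Lemma 7.** *Fix the true model and $\eta\in[1/T,1]$. Suppose that in each bottom nest $a$, every retained level except possibly the last has $V^{\Gamma_a}\le T^4$. Then every $\mathcal U\subseteq\mathcal S_0$ has a subset $\mathcal C$ of size at most $d$, called a core, with the following property. Any model whose statistics are within $\eta$ of the truth on $\mathcal C$ has revenues within $L\eta$ of the truth on $\mathcal U$.*

*Proof of Theorem 3.* A level offered alone has purchase odds $V^{\Gamma_a}$. With probability $1-O(1/T)$, every level that tests light has odds at most $T^4$, and every level that tests heavy has no-purchase probability at most $T^{-1/2}$. The hypothesis of Lemma 7 then holds.

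If the optimal assortment of Lemma 1 uses a discarded level, the heavy level below it earns at least $z^*(1-T^{-1/2})$ on its own. Steps 1 and 2 therefore cost $O(M\Lambda^2\sqrt T)$ in total, including the loss from restricting to $\mathcal S_0$.

By Hoeffding's inequality, with probability $1-O(1/T)$ every measurement is accurate to within $\eta/2$. In that case the true model is always consistent.

Consider a batch $X_1,\dots,X_{2d}$ drawn from the unresolved set, together with a hypothetical further draw $X_0$. Assign a core to each possible set of draws. By exchangeability, the probability that $X_0$ belongs to the core of $\{X_0,\dots,X_{2d}\}$ and differs from all other draws is at most $d/(2d+1)$. Otherwise the batch measures the whole core, and accurate measurements resolve $X_0$.

Thus each batch at least halves the expected number of unresolved assortments, counting this number as zero after an inaccurate measurement. Since $|\mathcal S_0|\le(K+1)^M$, a phase needs $O(M\Lambda)$ batches, except with additional probability $T^{-2}$.

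A phase therefore lasts at most $Q/\varepsilon^2$ periods, where $Q\lesssim dML^2\Lambda^2$. This bound is trivial if $\eta<1/T$. The best member of $\mathcal S_0$ is never removed, and every survivor of a phase is within $4\varepsilon$ of it. The phases consequently cost
$$O\Big(\sum_\varepsilon\varepsilon\min\{T,Q/\varepsilon^2\}\Big)=O\big(\sqrt{QT}\big).\qquad∎$$

## 7 Lower bound

We return to two-level models and show that the factor $\gamma^{-1/2}$ is necessary.

**Theorem 4.** *Let $\gamma\in(0,1]$, and let the integers $J$ and $T$ satisfy*
$$2\le J\le\frac1{40\gamma\ln(10/\gamma)},\qquad T\ge\frac{MJ}{\gamma^2}.$$
*For every policy, some instance with $M$ nests, $J$ products per nest and $\gamma_1=\dots=\gamma_M=\gamma$ has $\mathrm{Reg}(T)\gtrsim\sqrt{MJT}$.*

**Corollary 1.** *Let $N\ge2$, $0<\gamma_0\le10^{-3}$ and $T\ge2\cdot10^6M$. Over instances with at most $N$ products per nest and all $\gamma_i\ge\gamma_0$, the minimax regret is $\sqrt{MT\kappa_0}$ up to powers of $\log T$, where*
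$$\kappa_0=\min\{N,\ 1/\gamma_0,\ (T/M)^{1/3}\}.$$

*Proof.* For the upper bound, use Theorem 2 with the better of $K=\lceil\sqrt{T/M}\rceil$ and $K=\lceil(T/M)^{1/3}\rceil$. For the lower bound, use Theorem 4. If $\kappa_0\ge1000$, take $\gamma=1/\kappa_0$ and $J=\lfloor\kappa_0/(40\ln(10\kappa_0))\rfloor$. Otherwise take $\gamma=10^{-3}$ and $J=2$. ∎

### 7.1 Proof outline of Theorem 4

Put $g_0=1/(2M)$. A *base nest* has weights and revenues
$$v_k=\Big(\frac{e^{k/(20J)}}M\Big)^{1/\gamma},\qquad r_k=\frac12+g_0\,\frac{V_k^{1-\gamma}-V_{k-1}^{1-\gamma}}{v_k},\qquad k=1,\dots,J.$$
By concavity, the revenues are strictly decreasing and lie in $[1/2,1]$. Every nonempty level has $g(\cdot,1/2)=g_0$.

Fix $\eta\in(0,1]$. For $\sigma\in[J]^M$, instance $\sigma$ starts from $M$ base nests and multiplies the weight of product $\sigma_i$ in nest $i$ by $1+\eta$. Revenues are unchanged. The policy may offer arbitrary subsets. Call nest $i$ *correct* in a period if the largest index offered in it is $\sigma_i$.

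**Lemma 8.** *In instance $\sigma$, the regret of a period is at least $\gamma\eta/(30M)$ times the number of incorrect nests.*

**Lemma 9.** *Fix $i$ and the coordinates of $\sigma$ other than $\sigma_i$. Let $\mathbb P_k$ be the model with $\sigma_i=k$, and let $\mathbb P_0$ be the model with nest $i$ unperturbed. For every assortment $S$,*
$$\sum_{k=1}^J\mathrm{KL}\big(\mathbb P_0(\cdot\mid S)\,\|\,\mathbb P_k(\cdot\mid S)\big)\lesssim\frac{\gamma^2\eta^2}M.$$

*Proof of Theorem 4.* Take $\eta=c\sqrt{MJ/T}/\gamma$ for a small universal constant $c$. Let $T_{ik}$ count the periods in which $k$ is the largest index offered in nest $i$, so that $\sum_kT_{ik}\le T$.

We use the standard averaging argument for bandits [4]. Lemma 9, the chain rule for relative entropy, and the inequalities of Pinsker and Jensen give
$$\frac1J\sum_k\mathbb E_kT_{ik}\le\frac TJ+T\cdot O\Big(\sqrt{\frac{T\gamma^2\eta^2}{MJ}}\Big)\le\frac{3T}4.$$
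For uniformly random $\sigma$, each nest is therefore incorrect in at least $T/4$ periods in expectation. By Lemma 8, the average regret is at least $\gamma\eta T/120\gtrsim\sqrt{MJT}$. ∎

## 8 Conclusion and future directions

The cost of learning a nested logit assortment is capped by the number of nests and their dissimilarity parameters. Up to logarithmic factors, adding products to a nest stops increasing the worst-case regret once the nest has about $1/\gamma$ of them.

Several questions remain. We have not optimized the logarithmic factors. For trees, the dependence on $M$, $D$ and $\Gamma$ in Theorem 3 is probably loose, and we do not have an efficient policy. It would also be useful to describe how the dependence on $M$ disappears as all $\gamma_i$ approach one.

# Supplementary material

## A Proofs of technical lemmas in Section 4

### A.1 Proof of Lemma 1

We give the known argument in a form that covers ties and trees, by induction on height. For a nest with parameter $\gamma$, let $V$ be the total attraction of its children and $R$ its conditional mean revenue. Then $g=V^\gamma(R-z)$.

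If the maximum of $g$ is zero, take the empty set. Otherwise, let a maximizer have parameters $V^\circ$ and $R^\circ>z$, and set $\theta=\gamma z+(1-\gamma)R^\circ\ge z$.

Replace each child's assortment by its maximizer at target $\theta$. If the child is a product, include it exactly when its revenue is at least $\theta$. If it is a nest, use the maximizer supplied by induction. The new parameters satisfy $V(R-\theta)\ge V^\circ(R^\circ-\theta)>0$. By the weighted AM–GM inequality,
$$V(R-z)\ge(R^\circ-z)\big(\gamma V^\circ+(1-\gamma)V\big)\ge(R^\circ-z)(V^\circ)^\gamma V^{1-\gamma}.$$
So the new assortment also maximizes $g$, and it has the required form. The second claim follows from (1) at $z=z^*$. ∎

### A.2 Proof of Lemma 2

(i) The number of bands is at most the number of products, and at most $2+\log_2(\max_kV_k/V_1)$. Moreover, $u_k\in[1/T,T]$ confines $\log_2V_k$ to an interval of length $2\gamma^{-1}\log_2T$.

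(ii) Put $h_j=v_j/V_j$. Then $h_j\le\min\{1,\ln(V_j/V_{j-1})\}$. Hence $\sum_jh_j$ is at most the number of products, and at most $1+\ln(\max_kV_k/V_1)$. It remains to prove the bound $O(\Lambda^2/\gamma)$.

Concavity gives $h_ju_j\le(u_j-u_{j-1})/\gamma$. So the levels with $u_j\le1/T$ contribute at most $T\sum h_ju_j\le1/\gamma$.

The remaining levels in the sum form an interval. Apart from its first and last members, their $h_j$ sum to at most $2\gamma^{-1}\ln T$ by telescoping. Each is multiplied by at most $\ln(1+T)$. ∎

## B Proofs of technical lemmas in Section 5

Fix a nest $i$ and let $\lambda_t=\min\{p_{0,t},p_{i,t}\}$. Define
$$\tau_k(t)=\sum_{s<t:\,k_s=k}p_{0,s},\qquad A_k(t)=\sum_{s<t:\,k_s=k}\lambda_s=\tau_k(t)\min\{1,u_k\},$$
$$\mu_b(t)=\sum_{s<t:\,k_s\ge b}p_{i,s}\frac{V_b}{V_{k_s}}.$$
The counts $m_k^0$, $m_k^+$ and $n_b$ have compensators $\tau_k$, $u_k\tau_k$ and $\mu_b$, respectively. Also put $Z_k=(m_k^+-u_km_k^0)/(1+u_k)$.

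### B.1 Proof of Lemma 3

Let $\mathcal E$ be the event that the following hold for all nests and all times.

- **(E1)** Each count $X$ among $m_k^0,m_k^+,n_b$, with compensator $\mu$, satisfies $|X-\mu|\le\sqrt{\Lambda\mu}+\Lambda$.
- **(E2)** Inequality (4) holds at $q=1-V_a/V_b$ for all $a<b$.
- **(E3)** $|\sum_{k\in I}Z_k|\le\sqrt{\Lambda\sum_{k\in I}A_k}+\Lambda$ for every interval $I$.

Each is an instance of Lemma 11. For (E2), reveal first whether a period is counted in $n_b$. Given that it is, it is counted in $n_{ab}$ with probability $1-V_a/V_b$. For (E3), an increment at level $k$ has mean zero, magnitude at most one, and variance $p_{0,t}u_k/(1+u_k)\le\lambda_t$.

There are $O(MK^2)=O(T)$ martingales, so $\Pr(\mathcal E)\ge1-O(1/T)$. Work on $\mathcal E$ from now on. Condition (E2) gives $V\in\mathcal V_t$ and (Y1).

Condition (E1) implies
$$\mu\le2X+3\Lambda,\qquad\text{and}\qquad\mu\ge X/2\ \text{ if }X\ge100\Lambda.\tag{6}$$
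Applying (6) to the numerator and denominator of $u_k=(u_k\tau_k)/\tau_k$ gives (Y2).

For (Y3), first consider a level that is not mature. It has $A_k\le203\Lambda$ by (6), and hence $|Z_k|\lesssim\Lambda$ by (E3).

A mature level has $A_k\ge50\Lambda$. Write $m_k^+=u_k\tau_k(1+\alpha)$ and $m_k^0=\tau_k(1+\alpha')$. By (E1), $|\alpha|,|\alpha'|\le\delta:=2\sqrt{\Lambda/A_k}<0.3$. With $A'=\tau_ku_k/(1+u_k)\in[A_k/2,A_k]$, we have
$$Z_k=A'(\alpha-\alpha'),\qquad\hat y_k-y_k=\alpha-\alpha'+O(\delta^2),\qquad|w_k/A'-1|\le\delta.$$
Therefore every mature level satisfies
$$w_k\asymp A_k,\qquad w_k(\hat y_k-y_k)=Z_k+O(\Lambda).\tag{7}$$
Summing over $I$ and applying (E3) proves (Y3) for a universal $c_1$. ∎

### B.2 Proof of Lemma 4

Let $q$ and $\tilde q$ be the true and candidate values in (4) for a pair with upper index $b$. Subtract their inequalities and use $\sqrt{\tilde q}\le\sqrt q+\sqrt{|\tilde q-q|}$. This gives
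$$|\tilde q-q|\lesssim\sqrt{\Lambda q/\nu_b}+\Lambda/\nu_b,\tag{8}$$
where the case $n_b\le\Lambda$ is trivial.

Fix $a<k$ and set $b_0=k$. Let $b_{l+1}$ be the largest $b$ with $a<b<b_l$ and $\nu_b\ge2\nu_{b_l}$. If there is none, set $b_{l+1}=a$ and stop. This chain has three properties:

- it has $O(\Lambda)$ links;
- $\sum_l1/\nu_{b_l}\le2/\nu_k$, where the sum is over links;
- $\nu_j\le2\nu_{b_l}$ whenever $b_{l+1}<j\le b_l$.

Put $q_l=1-V_{b_{l+1}}/V_{b_l}$ and define $\tilde q_l$ likewise. Telescoping the products of the $1-q_l$ and of the $1-\tilde q_l$ gives
$$\Big|\frac{\tilde V_a}{\tilde V_k}-\frac{V_a}{V_k}\Big|\le\sum_l\frac{V_{b_l}}{V_k}|\tilde q_l-q_l|\lesssim\sum_l\sqrt{\Lambda\sum_{b_{l+1}<j\le b_l}\frac{v_j}{V_k\nu_j}}+\frac\Lambda{\nu_k}.$$
The second step uses (8) and $V_{b_l}\le V_k$. By Cauchy–Schwarz, the right side is $O(\omega_k(t))$.

The claim about $\bar R_k$ follows from (3), (5) and the monotonicity of $R_k$. ∎

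### B.3 Proof of Lemma 5

The policy never offers a level $k$ with $u_{k-1}\ge T$. Such a level has $\bar u_{k-1}=\bar u_k=T$ and $\bar R_{k-1}\ge\bar R_k$, so it cannot be the smallest maximizer. Thus $\mu_j\equiv0$ whenever $u_{j-1}\ge T$.

Let $\Delta\mu_j(t)=\mu_j(t+1)-\mu_j(t)$. When $k_t\ge j$,
$$\Delta\mu_j(t)\le\min\{1,V_jV_{k_t}^{\gamma-1}\}\le\min\{1,u_j\}.$$
By (6), $1+\mu_j\le4\nu_j$. Using $x\le\log_2(1+x)$ on $[0,1]$, we get
$$\sum_t\frac{\Delta\mu_j(t)}{\nu_j(t)}\lesssim\ln\big(1+T\min\{1,u_j\}\big).\tag{9}$$

Since $\Delta\mu_{k_t}(t)=p_{i,t}$, inequality (9) gives $\sum_tp_{i,t}/\nu_{k_t}(t)\lesssim K\Lambda$. Together with Lemma 2(ii), it also gives
$$\sum_tp_{i,t}\sum_{j\le k_t}\frac{v_j}{V_{k_t}\nu_j(t)}=\sum_j\frac{v_j}{V_j}\sum_t\frac{\Delta\mu_j(t)}{\nu_j(t)}\lesssim\kappa\Lambda^2.$$
Cauchy–Schwarz with weights $p_{i,t}$ completes the proof. ∎

### B.4 Proof of Lemma 6

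We need the following potential bound.

**Lemma 10.** *Let $x_t,\lambda_t\in[0,1]$ for $t\le n$. Let $f_t$ be affine functions with $\sup_{[0,1]}|f_t|\le\beta$ and $\sum_{s<t}\lambda_s|f_t(x_s)|\le\beta$. Then*
$$\sum_t\lambda_t|f_t(x_t)|\le6\beta\log_2(n+2).$$

*Proof.* Prepend two points of weight one, at $0$ and at $1$. Including these points, define
$$\Phi_t=\sum_{s,s'<t}\lambda_s\lambda_{s'}|x_s-x_{s'}|.$$
Then $\Phi_1=2$ and $\Phi_{n+1}\le(n+2)^2$. Moreover,
$$\Phi_{t+1}-\Phi_t=2\lambda_t\sum_{s<t}\lambda_s|x_t-x_s|\le\Phi_t,$$
because the pairs involving a prepended point already contribute $2+2\sum_{1\le s<t}\lambda_s$ to $\Phi_t$.

Every affine $f$ satisfies
$$f(x_t)(x_s-x_{s'})=f(x_s)(x_t-x_{s'})-f(x_{s'})(x_t-x_s).$$
Take absolute values and sum with weights $\lambda_s\lambda_{s'}$. Including the prepended points, $\sum_{s<t}\lambda_s|f_t(x_s)|\le3\beta$. Hence
$$\lambda_t|f_t(x_t)|\le3\beta\,\frac{\Phi_{t+1}-\Phi_t}{\Phi_t}\le3\beta\log_2\frac{\Phi_{t+1}}{\Phi_t}.$$
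Summing over $t$ proves the lemma. ∎

We now prove Lemma 6.

*Periods in which the offered level is not mature.* Fix a level $k$. While $m_k^0<100\Lambda$, we have $\xi_{i,t}\le p_{0,t}$ and $\tau_k\le203\Lambda$. These periods contribute $O(\Lambda)$.

While $m_k^0\ge100\Lambda>m_k^+$, condition (Y2) and (6) give $\bar u_k\lesssim\Lambda/(1+\tau_k)$. Since $\xi_{i,t}\le p_{0,t}\bar u_k$, these periods contribute $O(\Lambda^2)$. The total over all levels is $O(K\Lambda^2)$.

*Periods in which the offered level is mature.* A mature level has $\tau_k,u_k\tau_k\in[1,T]$, so $u_k\in[1/T,T]$. By Lemma 2(i), only $O(\kappa\Lambda)$ bands are involved.

Fix such a band $\mathcal B$. Let $a$ be its lowest level, and put $x_k=\ln(V_k/V_a)\in[0,1]$ for $k\in\mathcal B$. Let $\mathcal T$ be the set of periods in which the offered level lies in $\mathcal B$ and is mature.

For $t\in\mathcal T$, choose $(\tilde y,\tilde\gamma)\in\mathcal Y_t$ with $\tilde y_{k_t}\ge\ln\bar u_{k_t}-1/T$. Put $\tilde V_k=e^{\tilde y_k/\tilde\gamma}$. For $k\in\mathcal B$, we can write
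$$\tilde y_k-y_k=f_t(x_k)+e_{t,k},\tag{10}$$
where
$$f_t(x)=\tilde y_a-y_a+(\tilde\gamma-\gamma)x,\qquad e_{t,k}=\tilde\gamma\Big(\ln\frac{\tilde V_k}{\tilde V_a}-\ln\frac{V_k}{V_a}\Big).$$

If $k\in\mathcal B$ is mature at time $t$, then $n_k\ge m_k^+\ge100\Lambda$. By (4), $\tilde V_a/\tilde V_k$ is within $0.22$ of $V_a/V_k>1/2$. The logarithm is $4$-Lipschitz on this range. Since $\mathcal V_t\subseteq\mathcal V_s$, Lemma 4 gives
$$|e_{t,k}|\lesssim\min\{1,\omega_k(s)\}\qquad\text{for every }s\le t.\tag{11}$$

Both $y$ and $\tilde y$ satisfy (Y3) with $I=\{k_t\}$, and $w_{k_t}\gtrsim\Lambda$. Hence $|\tilde y_{k_t}-y_{k_t}|\lesssim1$. As $f_t$ has slope at most one in absolute value, $\sup_{[0,1]}|f_t|\lesssim1$. The definition of $\xi_{i,t}$ gives
$$\xi_{i,t}\le\lambda_t\Big(\frac{\bar u_{k_t}}{u_{k_t}}-1\Big)^+\lesssim\lambda_t\Big(|f_t(x_{k_t})|+\omega_{k_t}(t)+\frac1T\Big).\tag{12}$$

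The sign of $f_t(x_k)$ splits $\mathcal B$ into at most two intervals. On each, subtract the constraints (Y3) for $y$ and for $\tilde y$, and use (10). This yields
$$\sum_{k\in\mathcal B}w_k|f_t(x_k)|\lesssim\sqrt{\Lambda\sum_{k\in\mathcal B}w_k}+\Lambda|\mathcal B|+\sum_{k\in\mathcal B}w_k|e_{t,k}|.$$
A mature level stays mature. By (7) and (11), it follows that
$$\sum_{s\in\mathcal T,\,s<t}\lambda_s|f_t(x_{k_s})|\lesssim\beta_{\mathcal B}:=\sqrt{\Lambda\sum_{s:\,k_s\in\mathcal B}\lambda_s}+\Lambda|\mathcal B|+\sum_{s:\,k_s\in\mathcal B}\lambda_s\omega_{k_s}(s).$$

Lemma 10 and (12) now give $\sum_{t\in\mathcal T}\xi_{i,t}\lesssim\Lambda\beta_{\mathcal B}$. Finally, $\lambda_s\le p_{i,s}$, so Cauchy–Schwarz over the $O(\kappa\Lambda)$ bands gives
$$\sum_{\mathcal B}\beta_{\mathcal B}\lesssim\Lambda\sqrt{\kappa T_i}+\Lambda K+W_i.\qquad∎$$

## C Proof of Lemma 7 in Section 6

Regard the no-purchase option as one more bottom nest. It has a single product of weight one and revenue zero, which is always offered. There are then $H=M+1$ nests.

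Let $P_c(S)$ be the probability of passing through node $c$, and let $p_c(S)$ be the probability of choosing $c$ at its parent. Tildes refer to a second model. Nodes with no offered product have probability zero in both models, and the error bounds below omit them.

**Types.** Induction along the path from a bottom nest $a$ to an ancestor $c$ shows that $u_c\Pr(a\mid c)\le V_a^{\beta}$, where $\beta$ is the product of the dissimilarity parameters on that path. Indeed, if $c_1$ is the next node below $c$, then
$$u_c\Pr(a\mid c)\le u_{c_1}^{\gamma_c}\Pr(a\mid c_1)\le\big(u_{c_1}\Pr(a\mid c_1)\big)^{\gamma_c}.$$
In particular, $P_a\le V_a^{\Gamma_a}$.

Call $c$ *visible* in $S$ if $P_c(S)\ge H\eta$. The *type* of a visible nest $c$ records three things: its most likely bottom nest $a$ (possibly $c$ itself), the band of the level offered in $a$, and $\lfloor\log_2P_c\rfloor$. Being invisible is one further type.

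For a visible type, $V_a^{\Gamma_a}\ge P_a\ge\eta\ge1/T$. By the hypothesis of the lemma, only $O(\Lambda/\Gamma)$ bands can occur. Each nest therefore has $O(H\Lambda^2/\Gamma)$ types.

**Features.** For a visible nest $c$, let $c=c_0,\dots,c_h=a$ be the path to its most likely bottom nest. Let $b$ be the lowest level in the recorded band, with total weight $V_{a,b}$. Define
$$\pi_l=p_{c_{l+1}}\quad(l<h),\qquad\pi_h=V_{a,b}/V_a(S),\qquad\beta_l=\gamma_{c_0}\cdots\gamma_{c_l}.$$
Then $\prod_l\pi_l\ge1/(2H)$, and
$$\ln u_c=\beta_h\ln V_{a,b}-\sum_{l=0}^h\beta_l\ln\pi_l.\tag{13}$$
Identity (13) also holds in the second model, with the same path and the same $b$. We call the true values $\ln\pi_l$ the *features* of $c$.

**The core.** For each pair of nests $c,c'$ that are equal or siblings, partition $\mathcal U$ into *cells* according to their two types. From each nonempty cell, put the following assortments into $\mathcal C$.

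1. For each bottom nest $a$, take a member $S^a$ whose level in $a$ is highest.
2. If $c\ne c'$ and both are visible, let $\phi(S)$ list the constant $1$ and the features of both nests. Take at most $H+1$ members whose vectors $\phi$ express every vector of the cell with coefficients in $[-1,1]$. Such a barycentric spanner exists [2]: choose a basis of maximum volume and apply Cramer's rule.

The core has size $O(H^5\Lambda^4/\Gamma^2)\le d$, and it does not depend on the second model. Assume from now on that the two models agree to within $\eta$ on $\mathcal C$.

**Errors within bottom nests.** Let $a$ be visible in $S\in\mathcal U$, at level $k$. Take $S^a$ from the cell of $S$ for the pair $(a,a)$. The two assortments share a type, so $F_{a,k}(S^a)\ge P_a(S)/4$. In both models, $V_{a,j}/V_{a,k}=F_{a,j}(S^a)/F_{a,k}(S^a)$ for $j\le k$. Hence
$$P_a(S)\Big|\frac{\tilde V_{a,j}}{\tilde V_{a,k}}-\frac{V_{a,j}}{V_{a,k}}\Big|\le E_0:=8H\eta.\tag{14}$$
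For invisible $a$, (14) is trivial.

**Induction up the tree.** Let $\ell$ be a node whose children are nests. Suppose that for some $E\ge E_0$, every nest $e$ strictly below the children of $\ell$ satisfies
$$P_{\mathrm{parent}(e)}\,|\tilde p_e-p_e|\le E\quad\text{on }\mathcal U.\tag{15}$$
We prove (15) for the children of $\ell$, with $O(H^7E)$ in place of $E$. Put $\theta=CH^3E$ for a large universal constant $C$.

Suppose a child $c$ has $P_c\ge\theta/2$. Every node on its path has probability at least $P_c/H$, so (14) and (15) give
$$\sum_l|\ln\tilde\pi_l-\ln\pi_l|\lesssim H^2E/P_c.$$
For $C$ large, the left side is at most one. By (13), two facts follow among such assortments with a fixed type of $c$.

- **(a)** $\ln\tilde u_c-\ln u_c$ is a fixed affine function of the features, up to error $O(H^2E/P_c)$.
- **(b)** $\tilde u_c$ varies by a factor of at most $6H$, because $1\le\tilde u_c/\tilde V_{a,b}^{\tilde\beta_h}\le1/\prod_l\tilde\pi_l\le6H$.

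Fix $S\in\mathcal U$, and let $c'$ be the most likely child of $\ell$. If $P_{c'}(S)<\theta$, then $P_\ell(S)<H\theta$ and the claim is immediate. Otherwise, take another child $c$ and consider the cell of $S$ for the pair $(c,c')$.

*Case 1: $P_c(S)\ge\theta$.* Throughout the cell, both nests have probability at least $P_c(S)/2$. Let
$$\Delta=\ln(\tilde u_c/\tilde u_{c'})-\ln(u_c/u_{c'}).$$
By (a), $\Delta$ is a fixed linear function of $\phi$, up to error $O(H^2E/P_c(S))$. On the spanner, $|\Delta|\lesssim\eta/P_c(S)$, because $u_c/u_{c'}=P_c/P_{c'}$ in both models.

It follows that $|\Delta(S)|\lesssim H^3E/P_c(S)$, and so $|\Delta(S)|\le1$ for $C$ large. Therefore, at $S$,
$$\Big|\frac{\tilde u_c}{\tilde u_{c'}}-\frac{u_c}{u_{c'}}\Big|\lesssim\frac{H^3E}{P_{c'}(S)}.$$

*Case 2: $P_c(S)<\theta$.* Throughout the cell, $P_c\le2\theta$ and $P_{c'}\ge P_{c'}(S)/2$. Each representative $S^a$ thus has $\tilde u_c/\tilde u_{c'}\lesssim\theta/P_{c'}(S)$.

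Attraction is a monotone, subadditive function of the assortment, since $x\mapsto x^\gamma$ is increasing and subadditive. Also $S\subseteq\bigcup_aS^a$. Using (b) for $c'$, we obtain
$$\frac{\tilde u_c(S)}{\tilde u_{c'}(S)}\le6H\sum_a\frac{\tilde u_c(S^a)}{\tilde u_{c'}(S^a)}\lesssim\frac{H^5E}{P_{c'}(S)}.$$
The true ratio is below $\theta/P_{c'}(S)$, so it satisfies the same bound.

In both cases, the odds of $c$ against $c'$ differ between the models by $O(H^6E/P_\ell(S))$. Normalizing the odds of the at most $H$ children gives (15) with $O(H^7E)$.

**Conclusion.** After $D$ rounds of induction, (14) and (15) hold everywhere with $E=H^{O(D)}\eta$. Replace the conditional choice probabilities one node at a time, from the bottom up. This shows that the two distributions of the chosen bottom nest differ by at most $HE$ in $\ell_1$.

By (3) and (14), the conditional mean revenues in bottom nest $a$ differ by at most $E/P_a$. Thus $|\tilde R(S)-R(S)|\le2HE\le L\eta$. ∎

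## D Proofs of technical lemmas in Section 7

Let $\rho=v_{k-1}/v_k=e^{-1/(20J\gamma)}$. The hypothesis on $J$ gives $\sqrt\rho\le\gamma/10$ and $\gamma\le1/100$. In a base nest, $V_{k-1}\le\rho V_k$.

In a base or perturbed nest, every nonempty subset has attraction between $v_1^\gamma$ and $(4v_J)^\gamma$. Its attraction therefore lies in $[1/M,1.1/M]$.

### D.1 Proof of Lemma 8

Consider a nest perturbed at product $k$, and write $g(S)=g(S,1/2)$. In the base nest, Lemma 1 gives $g(S)\le g_0$ for every subset $S$.

Let $h=v_k/V_k$ and $b=1-(1-h)^{1-\gamma}$, computed with base weights. Then $1-\sqrt\rho\le b\le h\le1$. After the perturbation, level $k$ has
$$g([k])=g_0(1+\eta h)^{\gamma-1}(1+\eta b).$$
The multiplier of $g_0$ lies between $(1+\eta)^\gamma-\eta\sqrt\rho$ and $(1+\eta)^\gamma$. Hence
$$g_0(1+\gamma\eta/2)\le g([k])\le g_0(1+\gamma\eta).\tag{16}$$

Now let the largest index of $S$ differ from $k$. If $k\notin S$, the perturbation has no effect. If $k\in S$, it raises $g(S)$ by at most
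$$\eta\,v_k(r_k-\tfrac12)\,V(S)^{\gamma-1}\le\eta g_0\big(V_k/V(S)\big)^{1-\gamma}\le\eta g_0\sqrt{2\rho},$$
again with base weights. In either case,
$$g(S)\le g_0(1+\gamma\eta/4).\tag{17}$$

By Lemma 1, (16) and (17), the maximum of $g$ lies in $[g_0,g_0(1+\gamma\eta)]$. Equation (2) then gives $0\le z^*-1/2\le\gamma\eta/2$.

The attractions of two nonempty subsets differ by at most $0.1/M$. So an incorrect nonempty subset $S$ has
$$g([k],z^*)-g(S,z^*)\ge g_0\gamma\eta\Big(\frac14-\frac1{10}\Big)\ge\frac{g_0\gamma\eta}7.$$
The empty set satisfies the same bound, since $g([k],z^*)\ge g_0(1-1.1\gamma\eta)$.

Finally, (1) and (2) give
$$z^*-R(S)=p_0\sum_i\Big(\max_{S_i'}g_i(S_i',z^*)-g_i(S_i,z^*)\Big).$$
Every summand is nonnegative, and $p_0\ge1/2.1$. The claim follows. ∎

### D.2 Proof of Lemma 9

Suppose the odds of an event of probability $p$ are multiplied by $e^x$, with $0\le x\le1$, while the conditional distributions on the event and its complement stay fixed. The resulting divergence is
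$$\ln(1-p+pe^x)-px\lesssim x^2p(1-p),$$
because its second derivative in $x$ is at most $e\,p(1-p)$.

Let $h_k$ be the share of product $k$ in the base weight of $S_i$, with $h_k=0$ if $k\notin S_i$. Perturbing product $k$ multiplies the odds of nest $i$ by $(1+\eta h_k)^\gamma$. It multiplies the odds of product $k$ within the nest by $1+\eta$. Since $p_i\le1.1/M$, the chain rule gives
$$\mathrm{KL}\big(\mathbb P_0(\cdot\mid S)\,\|\,\mathbb P_k(\cdot\mid S)\big)\lesssim\frac{\eta^2}M\big(\gamma^2h_k^2+h_k(1-h_k)\big).$$
If $S_i$ is nonempty, its largest index has share at least $1-\rho$. Hence $\sum_kh_k(1-h_k)\le2\rho\le\gamma^2$. Also $\sum_kh_k^2\le1$, and summing over $k$ proves the lemma. ∎

## E A concentration inequality

**Lemma 11.** *Let $X_t$ be a martingale started at zero, with increments bounded by one in absolute value. Suppose its predictable quadratic variation is at most $B_t\le T$. With probability at least $1-2T^{-9}$, for all $t$,*
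$$|X_t|\le\sqrt{\Lambda B_t}+\Lambda.$$

*Proof.* Freedman's inequality [9] states that, for $b,x>0$, the probability that some $t$ has $|X_t|\ge\sqrt{2bx}+2x/3$ and predictable quadratic variation at most $b$ is at most $2e^{-x}$. Take $x=\Lambda/2$ and a union bound over $b=1,\dots,T$. At time $t$, use $b=\max\{1,\lceil B_t\rceil\}\le B_t+1$, together with $\sqrt\Lambda+\Lambda/3\le\Lambda$. ∎
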